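# A Short Proof of the Lifelong Error Bound for Best-Arm Identification with Misspecified Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the Lifelong Error bound for META-BAYESELIM, an algorithm that learns a Gaussian prior over a sequence of fixed-budget best-arm identification (BAI) tasks. The proof rests on two identities. The first factorizes the joint density of a true gap and its estimate, so that the error bound for one task can be read off without integration. The second writes the error of the learnt prior as a conditional expectation, so that Jensen's inequality handles adaptive sampling and variance misspecification together. We obtain the full theorem with explicit constants. The argument also closes a gap in the original proof when the prior variance is misspecified.

## 1 Introduction

A platform that runs many small A/B tests can use the finished ones to build a prior for the next. This prior is never exactly right: its mean is estimated from adaptively collected data, and its variance is often set by hand.

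Anonymous [2023] formalized this problem as *Lifelong Best-Arm Identification*. Their main theorem bounds the average error probability of META-BAYESELIM by the known-prior bound of Atsidakou et al. [2022], multiplied by a cost of learning. Its proof combines two imported lemmas on elimination, a double Gaussian integral, an imported concentration lemma of Kveton et al. [2021], and a separate tail bound on the true prior mean. These tools serve to answer two questions:

1. How often does a given prior put two arms in the wrong order?
2. How far is the learnt prior from one that ranks arms as the true prior does?

We settle (1) by factorizing a bivariate density (Lemma 1). We settle (2) by a single moment bound, which gives the theorem (Theorem 1). Beyond the conjugate formula for a scalar Gaussian mean, we use only the inequalities of Jensen, Minkowski and Markov.

**Notation.** We write $[K]=\{1,\dots,K\}$, and $x^{(i)}$ for coordinate $i$ of a vector $x$. The Gaussian density with mean $a$ and variance $\rho$ is $\mathcal N(\cdot\mid a,\rho)$. For a real random variable, $\|X\|_p=(\mathbb E|X|^p)^{1/p}$.

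## 2 Problem setting

**Hierarchical Gaussian model.** There are $K\ge2$ arms and $m$ tasks. First $\mu_*$ is drawn from the meta-prior $Q=\mathcal N(\mu_q,\sigma_q^2I_K)$. Given $\mu_*$, the instances $\theta_1,\dots,\theta_m$ are i.i.d. with law $P_*=\mathcal N(\mu_*,\sigma_*^2I_K)$. Pulling arm $i$ in task $s$ returns $\theta_s^{(i)}$ plus independent $\mathcal N(0,\sigma^2)$ noise. After at most $n$ pulls, recorded in a history $H_s$, the learner recommends an arm.

In task $s$ the learner uses a prior $P_s=\mathcal N(\mu_s,\sigma_0^2I_K)$. All variances are positive, and the ratio $\kappa=\sigma_0^2/\sigma_*^2$ is arbitrary.

**Lifelong Error.** For fixed $\mu_*$ and $\tilde\mu$, let $\mathrm{err}(\tilde\mu)$ be the probability that the inner algorithm below, run with prior $\mathcal N(\tilde\mu,\sigma_0^2I_K)$ on a fresh instance $\theta\sim P_*$, misses the best arm $i_*$ of $\theta$. The Lifelong Error is the random variable

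$$\mathcal{LE}(\pi^{\rm MBE},m;P_*)=\frac1m\sum_{s=1}^m\mathrm{err}(\mu_s).$$

## 3 Meta-*BayesElim*

Let $R=\lceil\log_2K\rceil$ and $N=\lfloor n/(KR)\rfloor$. We assume $N\ge1$, since otherwise the algorithm pulls no arm.

**Inner loop.** BAYESELIM starts from $S_1=[K]$. In phase $r\in[R]$ it pulls each arm of $S_r$ exactly $n_r$ times and computes the phase averages $X_r^{(i)}$. The $\lceil|S_r|/2\rceil$ arms with the largest posterior means form $S_{r+1}$, and the last survivor is recommended. Up to a positive factor common to all arms, these posterior means are the *scores*

$$Z_r^{(i)}=X_r^{(i)}+\frac{\sigma^2}{n_r\sigma_0^2}\,\tilde\mu^{(i)}. \tag{1}$$

We allow any deterministic schedule with $n_r\ge N$. This covers $n_r=N$ [Anonymous, 2023] and $n_r=\lfloor n/(R|S_r|)\rfloor$ [Atsidakou et al., 2022].

**Outer loop.** The update acts on each arm separately, so we omit the arm index. Let $T_t\ge N$ be the number of pulls of the arm in task $t$, and $\bar Y_t$ its average reward in that task. Unrolled, the meta-posterior recursion reads

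$$w_t=\frac1{\sigma_0^2+\sigma^2/T_t},\qquad \frac1{\hat\sigma_s^{2}}=\frac1{\sigma_q^{2}}+\sum_{t<s}w_t,\qquad \hat\mu_s=\hat\sigma_s^2\Big(\frac{\mu_q}{\sigma_q^2}+\sum_{t<s}w_t\bar Y_t\Big). \tag{2}$$

META-BAYESELIM samples $\mu_s=\hat\mu_s+\hat\sigma_s\xi_s$, with a fresh standard normal $\xi_s$ for each arm, and runs the inner loop with prior $P_s$.

## 4 Analysis

We state the bounds for one task and for the whole sequence, then prove them in that order.

### 4.1 Main results

Write $\Delta_{ij}=\mu_*^{(i)}-\mu_*^{(j)}$ and

$$C_{env}=\sqrt{\frac{\log_2(K)K\sigma^2}{n\sigma_*^2+\log_2(K)K\sigma^2}}.$$

The scores (1) depend on the prior only through $\tilde\mu/\sigma_0^2$. The choice $\tilde\mu=\kappa\mu_*$ therefore ranks arms exactly as $P_*$ does, and we measure misspecification from that point.

**Lemma 1.** *Let $\mu_*,\tilde\mu\in\mathbb R^K$ and $d=\tilde\mu-\kappa\mu_*$. Then*

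$$\mathrm{err}(\tilde\mu)\le 2R\,C_{env}\sum_{i<j}e^{-\Delta_{ij}^2/(4\sigma_*^2)}\exp\Big(C_{env}^2\frac{\sigma_*^2}{\sigma_0^4}\big(d^{(i)}-d^{(j)}\big)^2\Big).$$

**Theorem 1** (Anonymous [2023, Theorem 1], with explicit constants). *For every $m\ge1$ and $\delta\in(0,1)$, with probability at least $1-m\delta$,*

$$\mathcal{LE}(\pi^{\rm MBE},m;P_*)\le\Big(2R\,C_{env}\sum_{i<j}e^{-\Delta_{ij}^2/(4\sigma_*^2)}\Big)\times\frac1m\sum_{s=1}^m e^{\frac{C_1^\delta}{s}+\frac{C_2^\delta}{\sqrt s}|\kappa-1|+(\kappa-1)^2C_3^\delta}.$$

*Here $C_1^\delta=LA^2$, $C_2^\delta=2LAB$ and $C_3^\delta=LB^2$, where $p$ is the least even integer with $p\ge\log_2(K/\delta)$, $\tau^2=\sigma_0^2+\sigma^2/N$, and*

$$L=16p\,C_{env}^2\frac{\sigma_*^2}{\sigma_0^4},\qquad A=\Big(2+\frac{\tau}{\sigma_*}\Big)\max(\sigma_q,\tau),\qquad B=\max_i|\mu_q^{(i)}|+\sigma_q+\frac{\sigma_*\tau^2}{\sigma_0^2}.$$

Since $R\le2\log_2K$, the first factor is at most $2\log_2(K)\,C_{env}\sum_{i\ne j}e^{-\Delta_{ij}^2/(4\sigma_*^2)}$. This is the original factor without its diagonal terms. The constants, which the original statement leaves unspecified, are deterministic and do not depend on $s$ or $m$. They are logarithmic in $1/\delta$ and stay bounded as $\kappa\to1$.

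### 4.2 Proof of Lemma 1

**Proof:** Draw the rewards of every arm in every phase in advance, so that all scores (1) are defined whether or not the arm survives. For a phase $r$ and a pair $i<j$, put

$$U=\frac{\theta^{(i)}-\theta^{(j)}}{\sqrt2\,\sigma_*},\qquad V=\frac{Z_r^{(i)}-Z_r^{(j)}}{\sqrt2\,\sigma_*}.$$

Call the pair *inverted* in phase $r$ if $UV\le0$. When $i_*$ is eliminated, it forms an inverted pair with each survivor of that phase. Hence an error requires an inversion.

We have $U\sim\mathcal N(a,1)$ and $V\mid U\sim\mathcal N(U+\rho b,\rho)$, where

$$a=\frac{\Delta_{ij}}{\sqrt2\,\sigma_*},\qquad b=\frac{\tilde\mu^{(i)}-\tilde\mu^{(j)}}{\sqrt2\,\kappa\sigma_*},\qquad \rho=\frac{\sigma^2}{n_r\sigma_*^2}.$$

With $c=(1+1/\rho)^{-1/2}$, the joint density of $(U,V)$ is

$$\begin{aligned}
\mathcal N(u\mid a,1)\,\mathcal N(v\mid u+\rho b,\rho)
&=e^{uv/\rho}\cdot\frac{1}{\sqrt{2\pi}}e^{-\frac{a^2}2+(a-b)u-\frac{u^2}{2c^2}}\,\mathcal N(v\mid\rho b,\rho)\\
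&=e^{uv/\rho}\cdot c\,e^{-\frac{a^2}2+\frac{c^2(a-b)^2}2}\cdot\mathcal N\big(u\mid c^2(a-b),c^2\big)\,\mathcal N(v\mid\rho b,\rho).
\end{aligned}$$

The first factor is at most $1$ on $\{uv\le0\}$, and the last two form a probability density. Therefore

$$\mathbb P(UV\le0)\le c\,e^{-\frac{a^2}2+\frac{c^2(a-b)^2}2}=c\,e^{-\Delta_{ij}^2/(4\sigma_*^2)}\exp\Big(\frac{c^2}4\,\frac{\sigma_*^2}{\sigma_0^4}\big(d^{(i)}-d^{(j)}\big)^2\Big). \tag{3}$$

Finally, $n_r\ge N\ge n/(2KR)\ge n/(4K\log_2K)$ gives $c\le2C_{env}$. Summing (3) over the $R$ phases and the pairs $i<j$ proves the lemma. □

### 4.3 Proof of Theorem 1

**Proof:** Fix a task $s$. Let $\mathcal F$ be generated by the vectors $\mu_*,\mu_1,\dots,\mu_s$ and the histories $H_1,\dots,H_{s-1}$. Now fix an arm and drop its index. The variables $x_t=\theta_t-\mu_*$ are i.i.d. $\mathcal N(0,\sigma_*^2)$.

Write the joint density of the instances and of the variables generating $\mathcal F$ in chronological order. The learner's choices depend only on what it has observed. So, for $t<s$, the only factors that involve $\theta_t$ are $\mathcal N(\theta_t\mid\mu_*,\sigma_*^2)$ and the densities of its $T_t$ rewards. The conjugate formula thus gives

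$$\mathbb E[x_t\mid\mathcal F]=\frac{\sigma_*^2\,(\bar Y_t-\mu_*)}{\sigma_*^2+\sigma^2/T_t},\qquad\text{that is,}\qquad w_t(\bar Y_t-\mu_*)=\Big(\frac1{\sigma_*^2}-(\kappa-1)w_t\Big)\mathbb E[x_t\mid\mathcal F].$$

Substitute this into (2). Since $\mu_*$, $w_t$, $\hat\sigma_s$ and $\xi_s$ are $\mathcal F$-measurable,

$$\mu_s-\kappa\mu_*=\mathbb E\bigg[\hat\sigma_s\xi_s+\hat\sigma_s^2\Big(\frac{\mu_q-\mu_*}{\sigma_q^2}+\sum_{t<s}\frac{x_t}{\sigma_*^2}\Big)-(\kappa-1)\Big(\mu_*+\hat\sigma_s^2\sum_{t<s}w_tx_t\Big)\,\bigg|\,\mathcal F\bigg]. \tag{4}$$

The random coefficients in (4) have deterministic bounds:

$$\tau^{-2}\le w_t\le\sigma_0^{-2},\qquad \hat\sigma_s\le\eta:=\big(\sigma_q^{-2}+(s-1)\tau^{-2}\big)^{-1/2}.$$

By Jensen's inequality, conditional expectation does not increase $\|\cdot\|_p$. A standard normal $g$ has $\|g\|_p\le\sqrt p$, because $\mathbb Eg^p=(p-1)!!\le p^{p/2}$. Also, $\sum_{t<s}x_t\sim\mathcal N(0,(s-1)\sigma_*^2)$. Minkowski's inequality applied to (4) therefore yields

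$$\begin{aligned}
\frac{\|\mu_s-\kappa\mu_*\|_p}{\sqrt p}&\le\eta+\eta^2\Big(\frac1{\sigma_q}+\frac{\sqrt{s-1}}{\sigma_*}\Big)+|\kappa-1|\Big(|\mu_q|+\sigma_q+\eta^2(s-1)\frac{\sigma_*}{\sigma_0^2}\Big)\\
&\le\frac A{\sqrt s}+B|\kappa-1|=:\varepsilon_s.
\end{aligned}$$

The last step uses $\eta\le\sigma_q$, $\eta\sqrt{s-1}\le\tau$ and $\eta\sqrt s\le\max(\sigma_q,\tau)$.

By Markov's inequality, $|\mu_s-\kappa\mu_*|>2\sqrt p\,\varepsilon_s$ has probability at most $2^{-p}\le\delta/K$. With probability at least $1-m\delta$, this happens for no arm and no task $s\in[m]$. On that event, apply Lemma 1 with $\tilde\mu=\mu_s$. We have $(d^{(i)}-d^{(j)})^2\le16p\,\varepsilon_s^2$, so the last exponent in the lemma is at most

$$L\varepsilon_s^2=\frac{C_1^\delta}{s}+\frac{C_2^\delta}{\sqrt s}|\kappa-1|+(\kappa-1)^2C_3^\delta.$$

Averaging over $s$ proves the theorem. □

## 5 Related Work

BAYESELIM [Atsidakou et al., 2022] is a Bayesian version of Sequential Halving [Karnin et al., 2013]. Its analysis fixes the instance, bounds the elimination probability conditionally on survival, and then integrates over the prior. Anonymous [2023] extended that analysis to misspecified priors, and the statements of Lemma 1 and Theorem 1 are theirs, up to constants. We know of no other proof of the theorem. Nguyen et al. [2025] developed a Bayesian analysis of fixed allocations, including an analogue of Lemma 1 for uniform sampling in one task.

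Discarding $e^{uv/\rho}$ in Section 4.2 amounts to the Chernoff bound of Atsidakou et al. We apply it to the joint law of the two gaps, which removes the integration. Drawing rewards in advance, a standard device [Lattimore and Szepesvári, 2020], removes the conditioning on survival.

The concentration step is where our route differs most. Anonymous [2023] use the meta-posterior concentration lemma of Kveton et al. [2021], whose setting makes (2) the true posterior of $\mu_*$. This requires $\kappa=1$, and the lemma fails for general $\kappa$ (Appendix A). We never need (2) to be a posterior. Identity (4) covers every $\kappa$, and it controls estimation error, sampling noise and the size of $\mu_*$ in one estimate.

The ideas behind (4) are classical. That a posterior does not depend on the sampling rule is the likelihood principle [Berger and Wolpert, 1988]. Writing a marginal likelihood score as a conditional expectation is Fisher's identity, familiar from the EM algorithm [Dempster et al., 1977]. Closest to our use, Adusumilli et al. [2026] justify empirical Bayes estimation from adaptive experiments by matching posterior and prior moments.

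## 6 Conclusion

The Lifelong Error bound follows from one density factorization and one conditional expectation. The same proof gives two refinements.

**Removing the factor $R$.** If $i_*$ is eliminated in phase $r$, at least $|S_{r+1}|\ge K/2^r$ pairs are inverted in that phase. As in Karnin et al. [2013], apply Markov's inequality to this count in place of the union bound. Since $\sum_{r\le R}2^r/K<4$, the prefactor $2R$ in Lemma 1 and Theorem 1 improves to $2\min(R,4)$.

**A fixed environment.** The law of $\mu_*$ enters only through the bound $\|\mu_*^{(i)}-\mu_q^{(i)}\|_p\le\sigma_q\sqrt p$. Theorem 1 therefore holds for every deterministic $\mu_*$, provided the even integer $p$ is also chosen to be at least $\max_i(\mu_*^{(i)}-\mu_q^{(i)})^2/\sigma_q^2$.

## A Comparison with the original concentration step

The proofs above do not use this appendix.

**The case $\kappa\ne1$.** Lemma 5 of Anonymous [2023] bounds $|\mu_s^{(i)}-\mu_*^{(i)}|$, with high probability, by a radius that does not depend on $\sigma_*$. Take $K=2$ and $s=2$. There is a single phase, so $w_1$ and $\hat\sigma_2$ are deterministic and do not depend on $\sigma_*$. Then $\mu_2^{(i)}-\mu_*^{(i)}$ is Gaussian with standard deviation at least $\hat\sigma_2^2w_1\sigma_*$. As $\sigma_*\to\infty$ with the other parameters fixed, it leaves any fixed interval with probability tending to one. That lemma therefore cannot be used for all $\kappa$. In our proof, the term $\sigma_*\tau^2/\sigma_0^2$ in $B$ pays for the misspecified weights.

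**The case $\kappa=1$.** Only $C_1^\delta$ matters here. The original proof yields a value of order

$$C_{env}^2\,\sigma_*^{-2}\max(\sigma_q^2,\sigma_*^2+\sigma^2)\log(K/\delta).$$

If $N\sigma_*^2\ge\sigma^2$, then $\tau/\sigma_*\le\sqrt2$, and our $C_1^\delta$ is at most a universal multiple of this value. Otherwise $C_{env}\ge\frac12(1+N\sigma_*^2/\sigma^2)^{-1/2}>8^{-1/2}$. The diagonal terms alone then make the original bound at least $2\log_2(K)\,K\,C_{env}>1$, so it holds trivially.
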